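# Multistart Is Instance Optimal for Identifying the Optima of High-Dimensional Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent, restarted from $\log(1/\delta)/p$ random points, finds with probability $1-\delta$ any minimum that attracts a fraction $p$ of the domain. Clustering and early termination rules try to keep such a guarantee while avoiding most of the runs. We prove that this is impossible once the dimension and the length of the runs are at least logarithmic in the problem parameters. Every method with this guarantee on the class of $L$-smooth functions needs as many evaluations as multistart on *every* function that is smoother by a constant factor and whose runs stay in the domain. The comparison loses only universal constants in the cost, in $p$ and in the stopping tolerance. Under Gaussian noise, the same guarantee has exponential cost on every such function. If attraction is instead defined by stochastic gradient descent, multistart is again instance optimal.

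## 1 Introduction

We study the number of evaluations needed to identify the local minima of

$$\operatorname*{minimize}_{x\in\mathcal D}\ f(x),$$

where $\mathcal D\subset\mathbb R^d$ is compact and the smooth nonconvex function $f$ is known only through exact or noisy evaluations. A minimum with a tiny domain of attraction can hide anywhere. A realistic goal is therefore to find the minima that attract at least a fraction $p$ of $\mathcal D$. Plain multistart, which runs a local method from independent uniform points, finds each of them with probability $1-\delta$ at the cost

$$(\text{mean length of a run})\times\frac{\log(1/\delta)}{p}.\tag{1}$$

Most of this work appears to be wasted, since nearly all runs end at minima that are already known. Multi-level single linkage (MLSL) [14] was designed to remove the waste. Its stochastic counterpart, the MANSO algorithm of Jaiswal and Larson [8], skips unpromising starts and terminates a run when it meets an earlier one. The analyses of these methods are asymptotic and keep the dimension fixed. They leave open whether any such rule can beat (1) while giving the same guarantee.

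In this paper we show that in high dimension no rule can, and that there are no favorable objectives. Suppose that a method has the guarantee on all $L$-smooth functions. Then it must pay (1), up to universal constants, on each function $f$ that is smoother by a constant factor (Theorem 2). The method may be designed for $f$, and $f$ may even be a convex quadratic. The dimension need only be logarithmic in (1), and this threshold has the right order.

We also treat noisy evaluations. Keeping the guarantee of noiseless multistart under Gaussian noise has exponential cost on every $f$ (Theorem 3). If domains of attraction are defined by minibatch stochastic gradient descent, then multistart with that local method is instance optimal (Theorem 4).

All three lower bounds come from one construction. We perturb the given $f$ so that a fraction $p$ of the runs leave their course and end at a new global minimum, while each evaluation is very unlikely to notice a change. The obstacle is that the runs on $f$ may merge into an exponentially thin bundle. A well placed across the bundle would be found by following a single run. We therefore separate the runs at an exponentially small scale and then amplify the separation.

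**Related Work.** MLSL is due to Rinnooy Kan and Timmer [14], with extensions in [8, 10, 12]. Early termination and scheduling of runs are studied in [7, 17], and restarted Langevin dynamics in [9]. We know of no earlier lower bound of order (1) that holds on each objective and for all methods.

Gradient descent is minimax optimal for finding one stationary point [4], already in dimension seven [16]. Stochastic gradient descent is minimax optimal in high dimension [1]. Those results construct particular hard functions. Instance optimality, a notion from [6], asks for a bound on every function. Such bounds are known for certified Lipschitz optimization [3, 15], where the upper and lower bounds differ by factors exponential in $d$. Our constants do not depend on $d$.

We borrow four tools: the regularization of Lasry and Lions [11] in a convex-envelope form close to [2], random Fourier features [13], a chain of products modeled on that of Carmon et al. [4], and, for Theorem 4, rare informative gradient samples as in [1].

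Section 2 gives the definitions and Section 3 the assumptions. Section 4 states the multistart algorithm, and Section 5 proves its optimality. Section 6 treats noise, and Section 7 concludes.

## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,r)$ for a closed ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. We rescale so that $L=1$ and let $\mathcal F$ be the class of 1-smooth functions on $\mathbb R^d$ that are bounded below.

The domain $\mathcal D$ is a ball or an axis-parallel cube, centered at the origin, with circumradius $R$. Its uniform distribution $\mu$ satisfies $\mu(\mathcal B(x,r))\le(3r/R)^d$. The letters $C,C_1$ denote large universal constants, and $c$ denotes a small one that may change between uses.

A *run* on $g\in\mathcal F$ iterates $y_{t+1}=y_t-\nabla g(y_t)$ and stops at the first iterate with $\|\nabla g(y_t)\|\le\epsilon$. We write $\tau_\epsilon(x)$ for the number of evaluations in the run on $f$ from $x$. Expectations of run lengths are over $x\sim\mu$.

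A *method* is any adaptive randomized procedure that evaluates $(g,\nabla g)$ at points of $\mathbb R^d$ and decides when to stop. As in the data profiles of [8, 10], it *identifies* $x^*$ if it evaluates a point within a given distance $\omega$ of $x^*$.

**Definition 1 (Attractive minimum).** A local minimum $x^*\in\mathcal D$ of $g$ is *$p$-attractive* if the run from $x\sim\mu$ stops within $\omega$ of $x^*$ with probability at least $p$.

**Definition 2 (Reliable method).** A method is *$(p,\delta)$-reliable* if the following holds for every $g\in\mathcal F$ whose global minimizer is unique and $p$-attractive. The probability that the method stops without identifying this minimizer is at most $\delta$.

This requirement is deliberately weak. Our lower bounds apply all the more to methods that must identify every $p$-attractive minimum.

**Definition 3 (Workload).** The *workload* $N_p(\epsilon)$ of $f$ is the largest integer $n$ such that $\mathbb E\min(\tau_\epsilon,n)\ge pn$.

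The inequality then holds for all smaller $n$ too. If no run is longer than $\mathbb E\tau_\epsilon/p$, then $N_p(\epsilon)=\lfloor\mathbb E\tau_\epsilon/p\rfloor$. The truncation only discounts very rare, very long runs.

## 3 Assumptions

Let $G(x)=x-\nabla f(x)$, and let $\gamma>0$ be the universal constant fixed in Section 5.2.

**Assumption 1.**

1. The function $f$ is $\gamma$-smooth and has a global minimizer in $\mathcal B(0,R)$.
2. For all $x\in\mathcal D$ and $t\ge0$, we have $G^tx\in\mathcal B(0,R)$.
3. The parameters satisfy $C\epsilon\le\omega\le R/C$, $\ p\le1/(4C)$ and $\delta\le1/16$.

The first part leaves room to perturb $f$ inside $\mathcal F$. A margin of this type also appears in [3, 15]. Nothing is assumed about the stationary points of $f$ or the shape of their domains of attraction.

**Assumption 2.** The integer $n$ satisfies

$$pn\ge\log(dn/\delta)\qquad\text{and}\qquad d\ge C\log\big(n\log(R/\epsilon)/\delta\big).$$

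When $n$ is the workload, the first inequality says that runs last at least logarithmically many steps.

A logarithmic condition on $d$ is necessary. For $f(x)=\gamma\|x\|^2/2$, consider a method that evaluates the origin and a net having a point within $\gamma\|x\|/3$ of each $x\in\mathcal D\setminus\mathcal B(0,\omega)$. If all gradients agree with those of $f$, then every stationary point in $\mathcal D$ lies in $\mathcal B(0,\omega)$, and the method stops. Otherwise it runs multistart. This method is reliable, and on $f$ it uses $e^{O(d)}\log(R/\omega)$ evaluations for every $p$.

## 4 Statement of the Algorithm

The algorithm is plain multistart, except that it does not wait for the few slowest runs.

> **Algorithm 1 (Multistart).** Input: $p,\delta,\epsilon$.
> 1. Start runs from $J=\lceil12\log(1/\delta)/p\rceil$ independent points drawn from $\mu$.
> 2. Advance every unfinished run by one evaluation.
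> 3. Stop if fewer than $pJ/2$ runs are unfinished. Otherwise return to step 2.

It never compares the positions or the values of different runs.

## 5 Complexity Analysis

The theorems are proved here, and the lemmas in Appendix A.

### 5.1 The upper bound

**Theorem 1.** *Let $\delta\le1/16$. On any $f\in\mathcal F$, Algorithm 1 identifies each $p$-attractive minimum with probability at least $1-\delta$. With probability at least $1-\delta$, it uses at most $13N_{p/4}(\epsilon)\log(1/\delta)$ evaluations.*

*Proof.* By Chernoff's bound, at least $pJ/2$ runs would end near a given $p$-attractive minimum, except with probability $e^{-pJ/8}\le\delta$. One of these runs is then completed.

Let $n=N_{p/4}(\epsilon)+1$, so that $\mathbb E\min(\tau_\epsilon,n)<pn/4$. The sum of $\min(\tau_\epsilon,n)$ over the runs is less than $pJn/2$, except with probability $e^{-pJ/12}\le\delta$. In that case the algorithm stops within $n$ rounds, and this sum bounds its cost. ∎

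Dividing $\delta$ by the number of $p$-attractive minima identifies all of them at once.

### 5.2 Hiding a minimum

The first lemma lets us design a perturbation with discontinuities and smooth it afterward.

**Lemma 1.** *For every bounded $H:\mathbb R^d\to\mathbb R$ there is a $\frac18$-smooth $h$ with $\inf H\le h\le\sup H$ and the following property. If $y\in\mathbb R^d$, an affine function $P$ and a number $\eta\ge0$ satisfy*

$$|H(z)-P(z)|\le\tfrac1{16}\|z-y\|^2+\eta^2\quad\text{for all }z,$$

*then $|h(y)-P(y)|\le\eta^2$ and $\|\nabla h(y)-\nabla P\|\le\eta$.*

A *field of range $\ell$* is the random function

$$X(y)=\frac{\sqrt2\,\ell}{d}\sum_{k=1}^d\cos\Big(\frac{\langle W_k,y\rangle}{\ell}+\phi_k\Big),$$

where the $W_k$ are standard Gaussian vectors and the $\phi_k$ are uniform on $[0,2\pi]$, all independent.

**Lemma 2.** *Fix $\beta\in(0,1)$ and $x,y,z\in\mathbb R^d$. The following hold except with a probability that is exponentially small in $d$, with constants depending only on $\beta$.*

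1. *$\|\nabla X\|\le5$ everywhere, and $X$ is $(13/\ell)$-smooth.*
2. *$|X(x)|\le\beta\ell$ and $|\langle\nabla X(x),z\rangle|\le\beta\|z\|$.*
3. *$\big|\langle\nabla X(x),\nabla X(y)\rangle-e^{-\|x-y\|^2/2\ell^2}\big|\le\beta$.*

Thus a field nearly vanishes at any point chosen in advance, although its gradient there has nearly unit length. Pushing an iterate along $\nabla X$ gives it a mark that no prechosen point carries. In our construction, a mark of size $\rho$ switches on a force that writes a mark of size $2\rho$ in another field. Small marks must be read in a frame that moves with the run. Large marks can be read in place.

**Constants.** Fix a small $\lambda>0$, then $a>0$ much smaller than $\lambda^2$, and then a much smaller $b>0$ with $1/b$ an integer. Put

$$m=6/b,\quad K=\lceil b^{-1/2}\rceil,\quad M=20K/b,\quad A=64^K,\quad \kappa=A^2,\quad \beta=A^{-8},\quad \gamma=A^{-16}.$$

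From here on, $O(\cdot)$ hides constants independent of $\lambda,a,b$. A term $o(1)$ tends to zero with $b$, for fixed $\lambda$ and $a$, uniformly in everything else. We choose $C_1$, and then $C$, large in terms of $b$.

The construction depends on $\alpha\in\{1,1.4\}$ and on integers $n\ge T_0$. We write $T(y)=\min(n,\tau_{2\epsilon}(y)-1)$ and suppose that

$$\begin{gathered}pn\ge1,\qquad T_0\ge C_1\log(dn/\delta),\qquad d\ge C_1\log\big(n\log(R/\epsilon)/\delta\big),\\ \mathbb E\big[T\,\mathbf 1\{T\ge T_0\}\big]\ge C_1pn.\end{gathered}\tag{2}$$

The map $G$ is invertible. For a start $x$, write $x_t=G^tx$ and $r_t=\|\nabla f(x_t)\|$ for all $t\in\mathbb Z$.

**Fields.** Let $\rho_i=2^i\epsilon$, and let $I$ be the largest integer with $\rho_I\le\lambda R$. The *levels* are the integers $-n\le i\le I$. Draw fields $Z_i$ of range $A\rho_i$ and, for $i<I$, fields $Y_i$ of range $A^6\rho_i$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and set $Y_I(y)=\langle v,y\rangle$. Draw a uniform unit vector $\nu$. All these draws are independent.

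**Slabs.** For $i<0$, call $y$ *$i$-deep* if some $y'\in\mathcal B(y,2^{10}\rho_i)$ has $T(y')\ge2m|i|$. For $i\le-\lfloor T_0/4m\rfloor$, let $\mathcal E_i$ be the set of points that are $i$-deep but not $(i-1)$-deep. These levels have $\rho_i\le\bar\rho:=2\epsilon\,2^{-T_0/4m}$.

A *slab* is a pair $(i,k)$ with such an $i$ and $k\in\mathbb Z$. It is *near* $z$ if

$$\operatorname{dist}(z,\mathcal E_i)\le40\rho_i\quad\text{and}\quad|\langle\nu,z\rangle-k\rho_i|\le40\rho_i.$$

Its *mass* is the $\mu$-measure of the starts $x$ for which it is near some $x_s$ with $-M\le s\le n$. Given $\nu$, *select* each slab of mass at most $(\delta/n)^5$ independently with probability $\theta=1/(1000n)$.

**Gates.** For each level $i<I$ and each $0\le j<M$ we define two sets of points $y$, called *gates* of index $(i,j)$. Write $y'=G^{-j}y$. Both gates require $\|\nabla f(y')\|\ge\kappa\rho_i/10$.

- The *field gate* also requires $Z_i(y')\ge2\rho_i$.
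- The *slab gate* also requires $\operatorname{dist}(y',\mathcal E_i)\le20\rho_i$ and $|\langle\nu,y'\rangle-k\rho_i|\le\rho_i$ for some selected slab $(i,k)$.

Fix smooth nondecreasing functions $\Phi:\mathbb R\to[0,10]$ and $\Psi:\mathbb R\to[0,1]$ with bounded derivatives. We require $\Phi(s)=s+2$ on $[-1,6]$, $\Psi=0$ on $(-\infty,3]$ and $\Psi=1$ on $[3.5,\infty)$. The *potential* of a gate of index $(i,j)$ is

$$V(y)=\begin{cases}-2b\rho_i^2\,\Phi\big(Z_{i+1}(G^{m-j}y)/\rho_{i+1}\big)&\text{if }\|\nabla f(y')\|>\alpha\kappa\rho_i,\\ -b\rho_i^2\,\Phi\big(Y_{i+1}(y)/\rho_{i+1}\big)&\text{otherwise.}\end{cases}\tag{3}$$

**The perturbed function.** For $l<I$, define the *chain term*

$$S_l(y)=-b\rho_l^2\,\Psi\big(Y_l(y)/\rho_l\big)\,\Phi\big(Y_{l+1}(y)/\rho_{l+1}\big).$$

If $y$ lies in no gate, let $H(y)=\sum_lS_l(y)$. Otherwise take a gate of highest level $i$ containing $y$, breaking ties by a fixed rule, and let $H(y)=V(y)+\sum_{l>i}S_l(y)$. Let $h$ be given by Lemma 1.

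It remains to add the minimum $x^*=Rv/2\in\mathcal D$. Fix smooth nondecreasing $\psi_1,\psi_2:\mathbb R\to[0,1]$ with bounded derivatives. Let $\psi_1$ vanish on $(-\infty,3]$ and have slope $1/4$ on $[4,6]$. Let $\psi_2$ vanish on $(-\infty,5]$ and equal 1 on $[6,\infty)$. Let $\chi$ be a smooth radial cutoff that equals 1 on $\mathcal B(0,2R)$ and 0 outside $\mathcal B(0,3R)$. Put $\chi_k=\chi\,\psi_k(Y_I/\rho_I)$ and

$$g_1=f+h-aR^2\chi_1,\qquad Q(y)=\min f-3aR^2+\tfrac a{10}\|y-x^*\|^2,\qquad g=(1-\chi_2)g_1+\chi_2Q.$$

### 5.3 The lower bound

We first show that $g$ is hard to tell from $f$. Call the fields *tame* if they all satisfy part 1 of Lemma 2.

A point $z$ is *quiet* if the fields are tame and

- $Z_i(G^{-j}z)\le\rho_i$ and $Y_i(z)\le\rho_i$ for all $i<I$ and $0\le j<M$;
- either $\|z\|>3R$ or $Y_I(z)\le\rho_I$.

A start $x$ is *regular* if the fields are tame and the following hold for all times $-M\le s,t\le2M(n+I+1)$.

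- For distinct $X,X'$ among the $Z_i$ and $Y_i$, and for $z\in\{\nabla X'(x_s),\nabla f(x_s),\nu\}$, we have $|\langle\nabla X(x_t),z\rangle|\le\beta\|z\|$.
- Each field $X\ne Y_I$, of range $\ell$, satisfies $|X(x_t)|\le\beta\ell$ and part 3 of Lemma 2 at the points $x_s,x_t$.
- If $t\ge0$, then $|Y_I(x_t)|\le\beta\rho_I$.

**Lemma 3.**

1. *We have $g\in\mathcal F$, and $x^*$ is its unique global minimizer. No point within $\omega$ of $x^*$ is quiet.*
2. *A fixed point is quiet, and a fixed start is regular, except with probability $e^{-cd}\le(\delta/n)^3$.*
3. *At most 162 slabs are near any point.*
4. *At a quiet point $z$, we have $|g(z)-f(z)|\le\bar\rho^2$ and $\|\nabla g(z)-\nabla f(z)\|\le\bar\rho$. Both differences vanish if no selected slab is near any $G^{-j}z$ with $0\le j<M$.*

Next we describe the runs that are diverted. Suppose that $T(x)\ge T_0$ and $0\le t<T(x)/2$. Then $T(x_t)>T(x)/2$, so $x_t$ lies in a set $\mathcal E_{i_0}$ with

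$$\rho_{i_0}\le2\epsilon\,2^{-T(x)/4m}\le2\epsilon\,2^{-T_0/8m}\,2^{-t/4m}.\tag{4}$$

Such a time $t$ is *eligible* if the ratios

$$\pi_i=\frac{r_{t+m(i-i_0)}}{\kappa\rho_i},\qquad i\ge i_0,$$

all differ from $\alpha$ by more than $0.05$. The *slab of $x_t$* is $(i_0,k)$, where $k\rho_{i_0}$ is closest to $\langle\nu,x_t\rangle$.

Consider the pairs consisting of a time $s\in[-M,n]$ and a selected slab near $x_s$. The start $x$ is *captured* if there is exactly one such pair, and it consists of an eligible time $t$ and the slab of $x_t$.

**Lemma 4.** *The run on $g$ from a regular captured start stops within $\omega$ of $x^*$.*

**Lemma 5.** *For one of the two values of $\alpha$, the captured starts have $\mu$-measure at least $2p$ with probability at least $1-\delta/2$.*

These lemmas give the main result.

**Theorem 2.** *Let Assumption 1 hold, and let $n\le N_{Cp}(2\epsilon)$ satisfy Assumption 2. With probability at least $1/2$, every $(p,\delta)$-reliable method makes at least $c\,n\log(1/\delta)$ evaluations on $f$.*

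*Proof.* Take $T_0=\lceil C_1\log(dn/\delta)\rceil$. By Assumption 2,

$$\mathbb E\big[T\,\mathbf 1\{T\ge T_0\}\big]\ge Cpn-1-T_0\ge C_1pn,$$

so $n\ge T_0$ and (2) holds. By Lemma 3 and Markov's inequality, the irregular starts have measure at most $p$ with probability at least $1-\delta/2$. By Lemmas 4 and 5, $x^*$ is therefore $p$-attractive with probability at least $1-\delta$. Hence a reliable method, applied to the random function $g$, satisfies

$$\mathbb P(\text{it stops without identifying }x^*)\le2\delta.\tag{5}$$

Let $q=cn\log(1/\delta)$. Fix a random seed for which the method stops on $f$ after at most $q$ evaluations. The evaluated points $z$ do not depend on $g$, so they are all quiet with probability at least $1-\delta$. No selected slab is near any of the points $G^{-j}z$, $0\le j<M$, with probability at least $(1-\theta)^{162Mq}\ge\delta^{1/4}$.

When both events occur, the method receives the same answers from $g$ as from $f$. It then stops without identifying $x^*$. By (5), such seeds have probability at most $2\delta/(\delta^{1/4}-\delta)\le1/2$. ∎

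For $n=N_{Cp}(2\epsilon)$, Algorithm 1 with inputs $(4Cp,\delta,2\epsilon)$ uses at most $13n\log(1/\delta)$ evaluations with probability at least $1-\delta$. This is the precise sense in which it is instance optimal. When no run is exceptionally long, the least cost of a reliable method on $f$ lies between

$$c\,\mathbb E\tau_{2\epsilon}\,\frac{\log(1/\delta)}p\qquad\text{and}\qquad52\,\mathbb E\tau_\epsilon\,\frac{\log(1/\delta)}p .$$

## 6 Stochastic Evaluations

With noise, domains of attraction can be defined by the noiseless runs or by the stochastic ones. We treat the two choices in turn.

First keep Definition 1, and add independent $N(0,\sigma^2)$ noise to the value and to each coordinate of the gradient in every evaluation. Reliability then has exponential cost, even for constant $p$.

**Theorem 3.** *Let Assumption 1 hold with $\epsilon\le1$, $p=1/(4C)$ and $\delta=1/16$. Let $n$ be an integer with $\mu(\tau_{2\epsilon}>n)\ge1/2$, $\ n\ge C\log d$ and $d\ge C\log(n\log(R/\epsilon))$. With probability at least $1/2$, every method that is $(p,\delta)$-reliable under this noise makes at least*

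$$c\min\big\{(\sigma/\epsilon)\,2^{cn},\ 2^{cd}\big\}$$

*evaluations on $f$.*

*Proof.* Condition (2) holds with $T_0=n$ and with the larger value $1/(2C_1)$ in place of $p$. Thus (5) holds.

At a quiet point, Lemma 3 shows that the noisy answers for $f$ and $g$ differ by at most $2\bar\rho/\sigma$ in total variation. Couple the two executions maximally at each step. The execution on $f$ is independent of $g$. The probability that its first $q$ evaluations include a point that is not quiet, or an answer on which the executions disagree, is therefore at most $q(e^{-cd}+2\bar\rho/\sigma)$.

For the stated number $q$ of evaluations, this is at most $1/8$. By (5), the method stops on $f$ within $q$ evaluations with probability at most $1/4$. ∎

Now let a *stochastic problem* consist of $g\in\mathcal F$ and an oracle. Each evaluation returns $g(z)$ and an independent unbiased estimate of $\nabla g(z)$ with mean squared error at most $\sigma^2$. A run uses the average of $B$ estimates, both for its step and for its stopping test.

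We let $\tau_\epsilon$ count batches, and we include the noise in the probabilities of Definitions 1 and 3. Reliability is required on all stochastic problems. The proof of Theorem 1 is unchanged and gives the cost $13BN_{p/4}(\epsilon)\log(1/\delta)$. The next theorem matches it.

**Theorem 4.** *Let Assumption 1 hold, let the oracle for $f$ have mean squared error at most $\sigma^2/2$, and let $\sigma\le R\sqrt B/C$. Suppose that $G$ maps $\mathcal B(0,R)$ into itself and that the runs on $f$ stay in this ball. Let $\Gamma$ be the maximum of $\|\nabla f\|$ there. Let $n\le N_{Cp}(\epsilon)$ satisfy*

$$n\sigma^2\ge B(\Gamma+\epsilon)^2\qquad\text{and}\qquad d\ge C\log\big(Bn\log(R/\epsilon)/(p\delta)\big).$$

*With probability at least $1/2$, every $(p,\delta)$-reliable method makes at least $cBn\log(1/\delta)$ evaluations on $f$.*

*Proof.* Let $i_1$ be the lowest level with $\rho:=\rho_{i_1}\ge A(\Gamma+\epsilon+\sigma/\sqrt B)$. Then $i_1<I-1$. Build $g$ without gates, from $H=\sum_{l\ge i_1}S_l$. The proof of Lemma 3 gives parts 1 and 2 of that lemma, and it shows that $g$ and $f$ agree to first order at quiet points.

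At a point that is not quiet, the oracle for $g$ returns the exact gradient. At a quiet point $z$, it returns the estimate for $f$ plus an independent *kick*. The kick equals $\pm4.5B\rho\nabla Y_{i_1}(z)$, each sign with probability $\theta'/B$, and is zero otherwise. It adds $O(\theta'B\rho^2)=O(\theta'A^2n\sigma^2)$ to the mean squared error. This is admissible for $\theta'=c/n$.

Suppose that a run receives exactly one kick, with the minus sign, at a regular point $z$. Suppose also that the other noise in the batch average is at most $10\sigma/\sqrt B$. The run then moves to $Gz+4.5\rho\nabla Y_{i_1}(z)+o(\rho)$, where $Y_{i_1}\ge4\rho$. Steps 2 and 3 in the proof of Lemma 4 now apply from stage $i_1$, with no gates to check and with $r_t\le\Gamma\le\rho$. No later iterate is quiet, so the gradients are exact. Since $\rho>3\epsilon/b$, the run does not stop early, and it ends within $\omega$ of $x^*$.

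Couple the run on $g$ with a run on $f$ until its first kick. Count those of the first $\min(\tau_\epsilon,n)$ steps on $f$ at which the noise bound holds and all iterates so far are quiet and regular. By Chebyshev's inequality for the noise, and Markov's inequality over the fields, the expected count is at least $(0.99C-1)pn$ for all fields outside a set of probability $\delta$. Each counted step carries the first kick, alone in its batch and with the minus sign, with probability at least $\theta'/2$. Hence $x^*$ is $p$-attractive, and (5) holds.

In $q=cBn\log(1/\delta)$ evaluations, a method sees no kick with probability at least $(1-2\theta'/B)^q\ge\delta^{1/4}$. We conclude as in Theorem 2. ∎

## 7 Conclusion

In high dimension, the repeated runs of multistart are the price of its guarantee. A rule for skipping, merging or terminating runs can save more than a constant factor on one objective only by becoming unreliable on another. The savings of MLSL-type methods must therefore come from low dimension or from structure beyond a Lipschitz gradient.

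The results have limits. They bound the time until a method may stop, and the minima of $f$ may be found much earlier. The constants are universal but far from practical. Our perturbations have no bound on their third derivatives, so classes with a known Lipschitz Hessian remain open. It would also be of interest to allow $\gamma$ close to 1 and to treat trust-region local methods.

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199 (2023).
2. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274 (2018).
3. F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS* (2021).
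4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
5. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
6. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.* 66 (2003).
7. A. György, L. Kocsis. Efficient multi-start strategies for local search algorithms. *J. Artif. Intell. Res.* 41 (2011).
8. P. Jaiswal, J. Larson. Multistart algorithm for identifying all optima of nonconvex stochastic functions. arXiv:2108.13504 (2021).
9. I. Kontoyiannis, S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196 (2026).
10. J. Larson, S. M. Wild. Asynchronously parallel optimization solver for finding multiple minima. *Math. Program. Comput.* 10 (2018).
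11. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986).
12. M. Locatelli. Relaxing the assumptions of the multilevel single linkage algorithm. *J. Global Optim.* 13 (1998).
13. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS* (2007).
14. A. H. G. Rinnooy Kan, G. T. Timmer. Stochastic global optimization methods, parts I and II. *Math. Program.* 39 (1987).
15. R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026).
16. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689 (2026).
17. A. Žilinskas, J. Gillard, M. Scammell, A. Zhigljavsky. Multistart with early termination of descents. *J. Global Optim.* 79 (2021).

## Appendix A: Proofs

Since $\nabla f$ is $\gamma$-Lipschitz, $G$ changes distances by a factor in $[1-\gamma,1+\gamma]$, and $|r_{t+1}-r_t|\le\gamma r_t$. Moreover,

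$$\|G^jy-G^jz-(y-z)\|\le3\gamma M\|y-z\|\qquad(|j|\le M).\tag{6}$$

The descent inequality gives $|f(x_s)-f(x_t)|\ge0.9r_t^2$ for $s\ne t$. On $\mathcal B(x_t,r_t/2)$, however, $|f-f(x_t)|\le0.6r_t^2$. Hence

$$\|x_s-x_t\|\ge r_t/2\qquad(s\ne t).\tag{7}$$

A *term* of level $l$ is the chain term $S_l$ or a gate potential of that level. It is bounded by $20b\rho_l^2$. Call a gate or chain term of level $l$ *remote* from $y$ if the gate misses $\mathcal B(y,\rho_l/10)$, or if the chain term vanishes there. Summing a geometric series gives

$$\sum_{l:\ \rho_l\le10\|z-y\|}20b\rho_l^2=O(b)\|z-y\|^2.\tag{8}$$

This bounds the contribution at $z$ of all terms that are remote from $y$.

### Proof of Lemma 1

Let $w(z)=\|z\|^2/16$. Let $U$ be the infimum of all functions of the form $w+\text{affine}$ that lie above $H$. Then $H\le U\le\sup H$, and $U-w$ is concave. So the second differences of $U+w$ with increment $e$ are at most $\|e\|^2/4$.

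The convex envelope $\varphi$ of $U+w$ inherits this bound, as one sees by translating a convex combination by $\pm e$. Set $h=\varphi-w$. It is continuous, and its second differences are at most $\|e\|^2/8$ in absolute value. It is therefore $\frac18$-smooth. Also $\inf H\le h\le U$.

Under the hypothesis, $P^\pm(z)=P(z)\pm(w(z-y)+\eta^2)$ satisfy $P^-\le H\le U\le P^+$. Since $P^-+w$ is affine, we get $P^-\le h\le P^+$. This bounds $h(y)$. With Taylor's inequality it also gives

$$|\langle\nabla h(y)-\nabla P,e\rangle|\le\|e\|^2/8+2\eta^2\quad\text{for all }e.$$

Take $\|e\|=4\eta$, or let $e\to0$ if $\eta=0$. ∎

### Proof of Lemma 2

Let $W$ be the matrix with rows $W_k$. Then $\nabla X(y)=-\sqrt2\,W^{\mathsf T}s(y)/d$, where $s(y)$ is the vector of sines of the phases. We have $\|W\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$ [5, Theorem II.13]. This gives part 1.

The phases at $x$ are independent, uniform modulo $2\pi$, and independent of $W$. Hoeffding's inequality bounds $X(x)$. Given the phases, $\nabla X(x)$ is an isotropic Gaussian vector with coordinate variance at most $2/d$. This gives part 2.

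For part 3, let $e$ be a unit vector parallel to $y-x$. Condition also on $We$, which fixes $s(x)$ and $s(y)$. The $d-1$ coordinates of the two gradients orthogonal to $e$ form independent centered Gaussian pairs. Their variances are at most $2/d$, and their covariance is $2\langle s(x),s(y)\rangle/d^2$.

By Bernstein's inequality, the sum of their products concentrates at $2\langle s(x),s(y)\rangle/d$, up to $O(1/d)$. By Hoeffding's inequality, this in turn concentrates at $\mathbb E\cos(\langle W_1,y-x\rangle/\ell)=e^{-\|x-y\|^2/2\ell^2}$. The components along $e$ are small by part 2. ∎

### Proof of Lemma 3

*Part 1.* We have $|h|=O(bR^2)$, and so $\|\nabla h\|=O(\sqrt bR)$ by smoothness. On $\mathcal B(0,3R)$ we have $f-\min f=O(\gamma R^2)$ and $\|\nabla f\|=O(\gamma R)$. By the product rule, $g$ has smoothness constant at most $\gamma+\frac18+O(a/\lambda^2)\le1$.

Everywhere $g_1>\min f-1.5aR^2$, while $Q<\min f-1.5aR^2$ on $\mathcal B(0,3R)$. Thus $g\ge Q$ on that ball, and $g>Q(x^*)$ outside it. Finally, $Y_I\ge R/2-\omega>6\rho_I$ on $\mathcal B(x^*,\omega)$. So $g=Q$ there, and these points are not quiet.

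*Part 2.* Apply Lemma 2 to each field, conditionally on the other draws. For $Y_I$, use Hoeffding's inequality. The number of events is polynomial in $n+\log(R/\epsilon)$, so (2) absorbs the union bound.

*Part 3.* Suppose that slabs of levels $i$ and $l\le i-2$ are near the same point. Then some $y\in\mathcal E_i$ is within $82\rho_i+2^{10}\rho_l\le2^{10}\rho_{i-1}$ of a point with $T\ge2m|l|$. So $y$ is $(i-1)$-deep, a contradiction. Hence at most two levels occur, each with at most 81 slabs.

*Part 4.* Near a quiet $z$ we have $g=f+h$. All field gates and chain terms are remote from $z$. Slab gates contribute at most $\bar\rho^2$ to $|H|$, and under the extra hypothesis they are remote too. By (8), Lemma 1 applies with $P=0$ and with $\eta=\bar\rho$ or $\eta=0$, respectively. ∎

### Proof of Lemma 4

Let $y_t$ be the run on $g$, and put $e_t=y_t-x_t$. Let $\bar t$ be the capture time, with $x_{\bar t}\in\mathcal E_{i_0}$. By regularity, the points $x_t$ with $0\le t<\bar t$ are quiet. By Lemma 3, the run therefore follows them, without stopping, and $e_{\bar t}=0$.

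For a field $X$ of level $l$ and a vector $e$ with $\|e\|=O(2^K\rho_l)$, regularity and Taylor's formula give

$$X(x_t+e)=\langle\nabla X(x_t),e\rangle+o(\rho_l).\tag{9}$$

Put $t_i=\bar t+m(i-i_0)$ and $\zeta_i=\nabla Z_i(x_{t_i})$. Since $x_{\bar t}$ is $i_0$-deep, its orbit stays for $m|i_0|$ steps within $2^{10}\epsilon$ of an orbit whose gradients exceed $2\epsilon$. So $r_t\ge1.5\epsilon$ during these steps, and $\pi_{i_0}>2$.

Let $i_*>i_0$ be the first level with $\pi_i\le\alpha$. Since $\pi_{i+1}/\pi_i\in[0.49,0.51]$, we have $r_{t_i}\ge\kappa\rho_i/3$ for $i_0\le i\le i_*$. The two lower bounds together give $r_t\ge1.5\epsilon$ for $\bar t\le t\le t_{i_*}$. It follows that

$$\epsilon/\kappa\le\rho_{i_*}\le6\gamma R/\kappa.$$

Thus $i_*$ is above all slab levels and far below $I$.

**Step 1: marks that move with the run.** We show by induction that, for $i_0\le i<i_*$ and $0\le j\le m$,

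$$e_{t_i+j}=\sum_{i_0<k\le i}3\rho_k\zeta_k+jb\rho_i\zeta_{i+1}+o(\rho_i).\tag{10}$$

Since $mb\rho_i=3\rho_{i+1}$, the case $j=m$ starts the next level. Assume (10) at $t=t_i+j$ with $j<m$. Then $\|e_t\|\le13\rho_i$.

Consider a field gate of index $(l,j')$ with $l\ge i$. By (6) and (9), it reads

$$Z_l(G^{-j'}y_t)=\langle\nabla Z_l(x_{t-j'}),e_t\rangle+o(\rho_l).$$

By regularity, only a multiple of $\zeta_l$ in (10) can contribute more than $o(\rho_l)$. It does so only if $t-j'=t_l$. Indeed, otherwise (7) gives $\|x_{t-j'}-x_{t_l}\|\ge\kappa\rho_l/6$, which is $A/6$ times the range of $Z_l$. Since $t<t_{i+1}$, the reading is $3\rho_i+o(\rho_i)$ if $(l,j')=(i,j)$ and $i>i_0$. In all other cases it is $o(\rho_l)$.

Consider next a slab gate of index $(l,j')$ with $l\ge i$ that is not remote from $y_t$. Then a selected slab of level $l$ is near $x_{t-j'}$. Also $i<0$, so $t\le\bar t+m|i_0|\le n$. The definition of capture forces $l=i=i_0$ and $j'=j$. Conversely, when $i=i_0$, this gate contains $\mathcal B(y_t,\rho_i/10)$, because $\langle\nu,e_t\rangle=o(\rho_i)$.

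In all cases, one gate of index $(i,j)$ contains $\mathcal B(y_t,\rho_i/10)$, and every other gate of level at least $i$ is remote. By (9), $Y_l(y_t)=o(\rho_l)$ for $l>i$. So these chain terms are remote, and $g=f+h$ near $y_t$.

By eligibility, the first case of (3) applies throughout the ball. There $H=F\circ G^{m-j}$, where $F=-2b\rho_i^2\Phi(Z_{i+1}/\rho_{i+1})$ is $O(b)$-smooth and has gradient $O(b\rho_i)$. By (6) and (8), for all $z$,

$$H(z)=H(y_t)+\langle\nabla F(G^{m-j}y_t),z-y_t\rangle+O\big(b\|z-y_t\|^2+\gamma^2M^2\rho_i^2\big).$$

The argument of $\Phi$ at $G^{m-j}y_t$ is $3j/m+o(1)$, where $\Phi'=1$. Lemma 1 now gives

$$\nabla h(y_t)=-b\rho_i\zeta_{i+1}+O(\rho_i/A).$$

Also $e_{t+1}=e_t-\nabla h(y_t)+O(\gamma\rho_i)$. The errors from this level and all lower levels sum to $O(m\rho_i/A)=o(\rho_i)$. This proves (10). The run does not stop, since $\|\nabla g(y_t)\|=(1+o(1))r_t>\epsilon$.

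**Step 2: marks read in place.** Write $u_k=Y_k(y_t)/\rho_k$, ignoring indices above $I$. *Stage $i_*$* begins at time $t_{i_*}$, and stage $l+1$ begins when $u_{l+1}$ first reaches 4. We show that each stage $l<I$ lasts at most $17/b$ steps, and that the following hold throughout it.

**(a)** We have $e_t=\sum_{i_0<k\le i_*}3\rho_k\zeta_k+e'_t+e''_t$. Here $e'_t$ is a combination of vectors $\nabla Y_k(x_s)$ with $k\le l+2$, whose coefficients have absolute sum $O(\rho_l)$. The index $l+2$ occurs only after $u_{l+1}$ has exceeded 3. The error $e''_t$ is $o(\rho_l)$, and it is $o(\rho_{i_*})$ if $l\le i_*+K$.

**(b)** We have $-o(1)\le u_{l+1}<4$ and $-o(1)\le u_{l+2}\le1+o(1)$. If $l>i_*$, then $u_l\ge4-o(1)$.

Both hold at time $t_{i_*}$. Assume them up to time $t$ in stage $l$. By (9), $u_k=o(1)$ for each $k\ge l+2$ that does not occur in $e'_t$. So all $S_k$ with $k\ge l+2$ are remote. The bound on the stage lengths also gives

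$$r_t\le2\kappa\rho_l\,2^{-(l-i_*)/2}.\tag{11}$$

Let $\tilde H$ be the sum of the $S_k$ with $\max(i_*,l-K)\le k\le l+1$, with the factor $\Psi$ in $S_{i_*}$ replaced by 1. It is $O(bK)$-smooth, and $bK=o(1)$. We compare it with $H$ in two cases.

Suppose that $l\le i_*+K$. Then $j=t-t_{i_*}<M$ and $\|e_t\|=O(2^K\rho_{i_*})$. By regularity, $e'_t$ changes the readings of the field gates by $o(\rho_{i_*})$. As in Step 1, the field gate $(i_*,j)$ contains $\mathcal B(y_t,\rho_{i_*}/10)$, and all other gates of level at least $i_*$ are remote. By eligibility, the second case of (3) now applies. By (8), $|H(z)-\tilde H(z)|=O(b)\|z-y_t\|^2$. Lemma 1 gives $\nabla h(y_t)=\nabla\tilde H(y_t)$.

Suppose that $l>i_*+K$. A gate of level $k$ requires a gradient of size $\kappa\rho_k/10$. By (11), it is therefore remote unless $\rho_k=O(2^{-K/2}\rho_l)$. The omitted lower chain terms satisfy this bound too. Thus

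$$|H(z)-\tilde H(z)|=O\big(b\|z-y_t\|^2+2^{-K}\rho_l^2\big).$$

Lemma 1 gives $\nabla h(y_t)=\nabla\tilde H(y_t)+o(b\rho_l)$.

In both cases,

$$y_{t+1}-y_t=-\nabla f(y_t)+\sum_kc_k\rho_k\nabla Y_k(y_t)+o(b\rho_l),\tag{12}$$

with no error term in the first case. The coefficients are

$$c_k=b\,\Psi'(u_k)\Phi(u_{k+1})+\tfrac b4\Psi(u_{k-1})\Phi'(u_k),$$

where we omit contributions of terms absent from $\tilde H$ and treat $\Psi(u_{i_*})$ as the constant 1. So $0\le c_k=O(b)$. By (b), $c_{l+1}\ge b/4$ and $c_{l+2}\le b/4$. Moreover, $c_{l+2}=0$ while $u_{l+1}\le3$.

In stage $I-1$ there is one more force. By (a) and the choice of $\lambda$, the iterate lies in $\mathcal B(0,1.5R)$. The term $-aR^2\chi_1$ then only adds to $c_I$ a number between 0 and $O(a/\lambda^2)\le1/2$.

The step (12) has length $O(\kappa\rho_l)$, and $\nabla Y_k(y_t)=\nabla Y_k(x_t)+O(2^K/A^6)$ for each $k$ in the sum. The quantities $\kappa\beta$, $\kappa2^K/A^6$ and $\kappa^2/A^6$ are all $o(b)$. Regularity and Taylor's formula therefore show that, for $k>i_*$ in $\{l,l+1,l+2\}$, one step changes $u_k$ by

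$$c_k+o(b).$$

Hence $u_{l+1}$ reaches 4 within $17/b$ steps. It spends at most $(4+o(1))/b$ of these steps above 3, so $u_{l+2}$ gains at most $1+o(1)$. Each coordinate is followed for only three stages, so its errors do not accumulate further. This proves (b).

The coefficients $c_k\rho_k$ sum to $O(\rho_l)$ over the stage. This includes the extra force in stage $I-1$, since $u_I$ increases by $O(1)$ in total. Replacing $y_t$ by $x_t$ in the gradients in (12) costs $O(K\rho_l/A^6)$ per step. Summing these errors and those of (12) over the stages, whose scales double, proves (a).

The run does not stop during these stages. If $\rho_l>3\epsilon/b$, the component of (12) along $\nabla Y_{l+1}$ is at least $(b/2-o(b))\rho_l>\epsilon$. Otherwise $l-i_*\le\log_2(3\kappa/b)$, so $r_t\ge1.4\epsilon$. The component of (12) along $\nabla f(x_t)$ then has size at least $r_t-o(b\rho_l)>\epsilon$.

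**Step 3: the new minimum.** Stage $I$ begins in $\mathcal B(0,1.5R)$ with $4\le u_I\le5$. At a point $y\in\mathcal B(0,2R)$ with $4\le u_I\le6$,

$$-\nabla g(y)=\chi_2\frac a5(x^*-y)+\Big[(1-\chi_2)\frac{aR^2}4+(g_1-Q)\psi_2'(u_I)\Big]\frac v{\rho_I}+O(\sqrt bR).$$

Since $g_1>Q$, each step increases $u_I$ by at least $a$ and at most 1. Its length is thus at least $a\rho_I>\epsilon$, and $u_I$ reaches 6 within $\lceil2/a\rceil$ steps.

The run stays in $\mathcal B(0,2R)$ meanwhile. Indeed, the first term moves it toward $x^*$, and the others move it by at most $4\rho_I+o(R)$ in total.

On the convex set $\mathcal B(0,2R)\cap\{Y_I\ge6\rho_I\}$, which contains $x^*$, we have $\nabla g=\nabla Q$. So the run moves straight toward $x^*$ and stops within $5\epsilon/a\le\omega$ of it. ∎

### Proof of Lemma 5

Since $\pi_{i+1}/\pi_i\in[0.49,0.51]$, the sequence $(\pi_i)$ cannot come within $0.05$ of both 1 and 1.4. By (2), for one value of $\alpha$ the mean number of eligible times is at least $C_1pn/4$. This choice does not depend on the random draws.

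Call an eligible time $t$ *useful* if the slab of $x_t$ has mass at most $(\delta/n)^5$ and is near no other $x_s$ with $-M\le s\le n$. We first show that almost all eligible times are useful. We use the bound

$$\mathbb P\big(|\langle\nu,z\rangle|\le r\big)\le r\sqrt d/\|z\|.$$

Let $\rho$ denote the right side of (4). By (7), $\|x_s-x_t\|\ge\epsilon$ for $s\ne t$. So the slab of $x_t$ is near another $x_s$ with probability $O(n\sqrt d\,\rho/\epsilon)\le(\delta/n)^{10}$.

For the mass, note that $\mathbb E_x\|x-z\|^{-1}\le6/R$ for every $z$. Hence $\mathbb E_x\|x_t-z\|^{-1}\le6(1-\gamma)^{-t}/R$. Take $z=x'_s$ for an independent start $x'$, and sum over $s$. The expected mass of the slab of $x_t$, over $\nu$ and over the starts for which $t$ is eligible, is then

$$O\big(n\sqrt d\,\rho\,(1-\gamma)^{-t}/R\big)\le(\delta/n)^{10}.$$

Here the factor $2^{-t/4m}$ in (4) absorbs $(1-\gamma)^{-t}$.

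By Markov's inequality, a given time is eligible but not useful with probability at most $2(\delta/n)^5$ over $x$ and $\nu$. Sum over $t$ and apply Markov's inequality again. With probability at least $1-\delta/4$ over $\nu$, the mean number of useful times is at least $C_1pn/4-1$. Fix such a $\nu$.

By Lemma 3, at most $500n$ slabs are near the points $x_{-M},\dots,x_n$. Distinct useful times have distinct slabs. A start with $k$ useful times is therefore captured with probability at least $k\theta(1-\theta)^{500n}\ge k\theta/2$. So the expected measure of the captured starts is at least $3p$.

The capture events of two starts are independent unless a slab of mass at most $(\delta/n)^5$ is near both orbits. The variance of the captured measure is thus at most $500n(\delta/n)^5\le\delta p^2/4$. By Chebyshev's inequality, this measure is at least $2p$ with probability at least $1-\delta/4$. ∎
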